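# When does sequential sampling underestimate the pure premium?

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu and Hong proposed to estimate the pure premium by the sample mean, stopped according to the sample variance. We study the sign of the resulting bias for iid, nonnegative, nondegenerate claims with a finite mean. Call a stopping rule a dispersion rule if bringing the claims closer together, without changing their order, never prolongs sampling. We prove that the bias is nonpositive under every terminating dispersion rule if and only if the claims distribution has a nondecreasing Stein kernel. In that case no stop-loss premium is overestimated on average either, and the Hu–Hong estimator is strictly biased downward for every pilot size and every target variance. The condition holds for the gamma, Pareto, folded-t, lognormal and inverse Gaussian distributions with finite mean. For asymmetric claims with finite variance, it remains necessary even if only rules that increase with the pairwise distances between claims are allowed.

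**Keywords** Optional stopping · Pure premium · Sequential methods · Spacings · Stein kernel · Stop-loss order

## 1 Introduction

Random errors in the estimated pure premiums of independent rating classes tend to offset one another. A bias that has the same sign in every class does not, and a negative one leaves the insurer short of premium. The direction of the bias of an estimator therefore matters, even when its size is small.

Hu and Hong [8] proposed a nonparametric procedure that collects claims until the estimated variance of the sample mean falls to a target $b$. Under conditions on the moments and the pilot size, they showed that the variance of the stopped mean is $b+o(b)$ as $b\to0$. Their simulations display a pattern that they do not discuss. Of the fifteen ratios of estimated to true pure premium in their Table 1, fourteen are below one. We ask whether this is a law and, if so, for which claims distributions.

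Two lines of earlier work bear on the question. The first is asymptotic. It includes expansions for the moments of stopped averages, in which the skewness enters the correction terms (e.g. Refs. [1, 9]), and recent limit theorems for nonclassical cases [3]. These results do not determine the sign at a given $b$. The second line gives signs in finite samples. It goes back to Starr and Woodroofe [14] and was developed by Shin, Ramdas and Rinaldo [12, 13]. It requires the stopping decision to be monotone in each observation, which fails for rules driven by the sample variance. In simulation work, the difficulty is often avoided by drawing a fresh sample after stopping [17].

In this paper we give a finite-sample answer for a wide class of rules driven by dispersion. The deciding quantity is the Stein kernel of the claims distribution, whose monotonicity is both sufficient and necessary. For decreasing hazard rates, the covariance inequality behind sufficiency can also be obtained from the known positive dependence of spacings [2], but this covers only one of the three distributions simulated in [8]. The case of equality is related to Govindarajulu's characterization of the normal law by covariances of order statistics [7]. We are not aware of an earlier necessary and sufficient condition for the sign of the bias under such rules.

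Section 2 introduces the stopping rules and the kernel. Section 3 states the results, Sect. 4 applies them to standard loss models, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Why is skewness not enough?

Throughout, $X,X_1,X_2,\dots$ are iid claims with a nondegenerate distribution function $F$ on $\mathbb R_+$ and finite mean $\mu$. We write $T_n=\sum_{i\le n}X_i$, $\bar X_n=T_n/n$, and

$$S_n^2=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2=\frac1{n^2}\sum_{i<j\le n}(X_i-X_j)^2. \tag{1}$$

For a pilot size $m\ge2$ and a target $b>0$, Ref. [8] considers the rules

$$N_{\mathrm S}=m+1+\lfloor mS_m^2\rfloor,\qquad N_b=\inf\{n\ge m:\ n\ge S_n^2/b\}. \tag{2}$$

The first is a version of Stein's two-stage scheme [15]. The second, of Chow–Robbins type [6], is the Hu–Hong rule. Both are almost surely finite, because $S_n^2/n\le\bar X_n\max_{i\le n}X_i/n\to0$.

For normal data both rules give unbiased estimates. For right-skewed claims one expects a negative bias: a sample that lacks large claims has a small mean and a small variance, and so it stops early. This reasoning can fail.

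Let $X$ take the values $0,1,2$ with probabilities $0.01,0.89,0.10$. Then $\mu=1.09$ and the skewness is about $1.9$. With $m=2$ and $b=1/3$, we have $N_b=3$ if $\{X_1,X_2\}=\{0,2\}$, and $N_b=2$ otherwise. Hence

$$\mathsf E(\bar X_{N_b})-\mu=0.002\left(\frac{2+\mu}{3}-1\right)>0 .$$

### 2.2 Dispersion rules and the Stein kernel

Call $g:\mathbb R_+\to\mathbb R_+$ a *coverage function* if $0\le g(y)-g(x)\le y-x$ whenever $x\le y$. Deductibles, policy limits, coinsurance and the addition of a fixed expense are examples. A Borel function $D$ on $\mathbb R_+^n$ is

- a *dispersion statistic* if $D(g(x_1),\dots,g(x_n))\le D(x_1,\dots,x_n)$ for every coverage function $g$;
- a *distance statistic* if $D(z)\le D(x)$ whenever $z\preceq x$, where $z\preceq x$ means that $|z_i-z_j|\le|x_i-x_j|$ for all $i,j$.

A stopping rule $N\ge1$ is a *dispersion rule* if, for every $n$, the indicator $\mathbb I(N>n)$ is a dispersion statistic of the first $n$ claims. *Distance rules* are defined in the same way. A rule is *terminating* if $\mathbb P(N<\infty)=1$.

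Every distance rule is a dispersion rule. By Eq. (1), both rules in Eq. (2) are distance rules. They remain so if $S_n^2$ is replaced by the squared range or the squared Gini mean difference, or if the sample size is capped. Using the interquartile range instead gives a dispersion rule.

A dispersion statistic is translation invariant, so it is constant if it is also nondecreasing, or nonincreasing, in every claim. This is why the sign results of [12–14] do not apply here.

Let $\ell$ be the left endpoint of the support of $F$, and put

$$w(x)=\mathsf E[(X-\mu)\,\mathbb I(X>x)].$$

Then $0\le w\le\mu$, and $w(x)>0$ exactly when $0<F(x)<1$. Suppose that $F$ has a positive density $f$ on $(\ell,\infty)$, with an atom at $\ell$ allowed. Its *Stein kernel* (e.g. Refs. [5, 11, 16]) is

$$\tau(x)=w(x)/f(x)\quad\text{for }x>\ell,\qquad \tau(\ell)=0 .$$

We write $F\in\mathcal K$, and say that $F$ *has a nondecreasing Stein kernel*, if such a density exists and can be chosen so that $\tau$ is nondecreasing. For a normal law, $w/f$ is constant. For a gamma law with scale $\beta$, $\tau(x)=\beta x$.

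## 3 The bias of the sequential estimate of the pure premium

### 3.1 Its sign

The first two theorems show that $\mathcal K$ is exactly the class on which no terminating dispersion rule has a positive bias.

**Theorem 3.1** *Let $F\in\mathcal K$ and let $N$ be a terminating dispersion rule. For every nondecreasing convex $\phi$ with $\mathsf E\phi(X)<\infty$,*

$$\mathsf E\left[\frac1N\sum_{i=1}^N\phi(X_i)\right]\le\mathsf E\phi(X). \tag{3}$$

*In particular, $\mathsf E(\bar X_N)\le\mu$. For both rules in Eq. (2), $\mathsf E(\bar X_N)<\mu$ for all $m\ge2$ and $b>0$.*

**Proof** See the Appendix. □

The choice $\phi(x)=(x-d)^+$ shows that the expected empirical distribution at the stopping time lies below $F$ in stop-loss order.

**Theorem 3.2** *Let $F\notin\mathcal K$. For every sufficiently large $m$ there is a dispersion rule $N$ with values in $\{m,m+1\}$ such that $\mathsf E(\bar X_N)>\mu$.*

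**Proof** See the Appendix. □

A dispersion rule may treat the two tails of the sample differently, whereas the sample variance cannot tell a sample from its mirror image. One might therefore expect a much weaker condition to suffice for distance rules. The next theorem shows that, under a finite variance, only the symmetric distributions are gained.

**Theorem 3.3** *Suppose that $\mathsf E(X^2)<\infty$.*

*(i) We have $\mathsf E(\bar X_N)\le\mu$ for every terminating distance rule if and only if $F\in\mathcal K$ or $F$ is symmetric about $\mu$.*

*(ii) We have $\mathsf E(\bar X_N)=\mu$ for every terminating distance rule if and only if $F$ is symmetric about $\mu$.*

**Proof** See the Appendix. □

A symmetric distribution on $\mathbb R_+$ is bounded. For unbounded claims with finite variance, the two classes of rules thus lead to the same condition.

### 3.2 Its size

The slope of the kernel controls the amount by which the Hu–Hong rule underestimates. Fix $m\ge2$ and put

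$$\Delta(b)=\mu-\mathsf E(\bar X_{N_b}),\qquad \Lambda(b)=\mathsf E(1/N_b).$$

**Theorem 3.4** *Let $F\in\mathcal K$, $\beta\ge0$ and $0<b_1<b_2$. If $\tau(x)-\beta x$ is nondecreasing on $[\ell,\infty)$, then*

$$\int_{b_1}^{b_2}\Delta(b)\,\frac{db}{b}\ \ge\ 2\beta\,[\Lambda(b_2)-\Lambda(b_1)]. \tag{4}$$

*If $\tau(x)-\beta x$ is nonincreasing there, the reverse inequality holds. For gamma claims with scale $\beta$ and any shape,*

$$\Delta(b)=2\beta\,b\,\Lambda'(b)\quad\text{for all }b>0,\qquad \int_0^\infty\Delta(b)\,\frac{db}{b}=\frac{2\beta}{m}. \tag{5}$$

**Proof** See the Appendix. □

### 3.3 Checking the condition

Membership of $\mathcal K$ can often be decided without computing $\tau$.

**Theorem 3.5**

*(i) If $F$ has a positive density and a nonincreasing hazard rate on $(\ell,\infty)$, with or without an atom at $\ell$, then $F\in\mathcal K$.*

*(ii) If $F$ has no atoms and has density $e^{-U}$ on $(\ell,\infty)$, where $U$ is twice continuously differentiable and $\max\{U'',0\}$ is nonincreasing, then $F\in\mathcal K$.*

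*(iii) If $F\in\mathcal K$, then the distribution of $(X-d)^+$ belongs to $\mathcal K$ for every $d\ge0$.*

*(iv) If $\mathsf E\exp(cX^2)<\infty$ for all $c>0$, then $F\notin\mathcal K$.*

**Proof** See the Appendix. □

## 4 Examples

### 4.1 Standard loss models

The class $\mathcal K$ is invariant under changes of scale. Table 1 lists the conclusions of Theorem 3.5(ii) and (iv) for six families.

**Table 1** Loss models with a nondecreasing Stein kernel

| Family | $U''(x)$ | Belongs to $\mathcal K$ |
|---|---|---|
| Gamma, shape $a$ | $(a-1)/x^2$ | always |
| Type-II Pareto, index $a>1$ | $-(a+1)/(1+x)^2$ | always |
| Folded-t, $\nu>1$ | $(\nu+1)(\nu-x^2)/(\nu+x^2)^2$ | always |
| Lognormal, log-variance $s^2$ | $(1-s^2-\log x)/(s^2x^2)$ | always |
| Inverse Gaussian, shape $\lambda$ | $(\lambda/x-3/2)/x^2$ | always |
| Weibull, shape $a$ | $(a-1)(ax^{a-2}+x^{-2})$ | exactly when $a\le2$ |

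A Weibull distribution with shape slightly above 2 is still right-skewed. Nevertheless, by Theorem 3.3, some distance rule overestimates its mean.

### 4.2 The examples of Hu and Hong

The three distributions simulated in [8] belong to the first three rows of Table 1. The exact values of all fifteen ratios reported there are therefore below one, and the single entry 1.0001 is due to simulation error.

Their gamma distribution has scale 3 and their pilot size is 100, so the integral in Eq. (5) equals $0.06$. Their Pareto distribution has $\tau(x)=x(x+30)/6$. Thus Eq. (4) holds with $\beta=5$, and the corresponding integral is at least $0.1$.

Their Norwegian fire claims are heavy-tailed and start at a positive threshold. If such claims follow a Pareto law with index above one, Theorems 3.1 and 3.5(i) apply even when the variance is infinite.

## 5 Concluding remarks

The downward bias visible in the simulations of [8] holds at every pilot size and every target for a large class of loss models. Replacing the sample variance by another dispersion statistic cannot make the bias positive for these models, and this property characterizes the distributions with a nondecreasing Stein kernel.

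Our converses concern classes of rules. For $F\notin\mathcal K$, which includes all claims subject to a policy limit, they do not determine the sign of the bias of the particular rule $N_b$. That question remains open.

## Appendix

### Preliminaries

Let $\phi$ be as in Theorem 3.1. Subtracting $\phi(0)$, we may assume that $\phi\ge0$. Put $Y_i=\phi(X_i)$ and $\bar F=1-F$. The first lemma is a standard summation by parts.

**Lemma A.1** *For every terminating stopping rule $N$,*

$$\mathsf E(Y_1)-\mathsf E(\bar Y_N)=\sum_{n\ge1}\frac{\mathrm{Cov}\big(\sum_{i\le n}Y_i,\ \mathbb I(N>n)\big)}{n(n+1)}. \tag{6}$$

**Proof** For an integer $M$,

$$\bar Y_{N\wedge M}=Y_1+\sum_{n<M}\frac{Y_{n+1}-\bar Y_n}{n+1}\,\mathbb I(N>n).$$

Since $Y_{n+1}$ is independent of $\{N>n\}$, this gives Eq. (6) for $N\wedge M$, with the sum taken over $n<M$. As $M\to\infty$, $\mathsf E[\bar Y_N;N\le M]\to\mathsf E(\bar Y_N)$ by monotone convergence. Also $\mathsf E[\bar Y_M;N>M]\to0$, because the averages $\bar Y_M$ are uniformly integrable. □

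Suppose now that $F$ has a positive density on $(\ell,\infty)$. Put

$$w_\phi(x)=\mathrm{Cov}(\phi(X),\mathbb I(X>x)),\qquad \tau_\phi=w_\phi/f\ \text{ on }(\ell,\infty),\qquad \tau_\phi(\ell)=0 .$$

The function $w_\phi$ is bounded and vanishes for $x<\ell$. If $u$ is absolutely continuous and $\int|u'|<\infty$, Fubini's theorem gives the usual Stein identity

$$\mathrm{Cov}(\phi(X),u(X))=\int u'(x)w_\phi(x)\,dx=\mathsf E[\tau_\phi(X)u'(X);X>\ell]. \tag{7}$$

Moreover, $w(x)=\mathsf E[\mu-X;X\le x]\le\mu F(x)$, so $\int_{(\ell,x]}\tau\,dF\le\mu(x-\ell)F(x)$. Consequently,

$$\liminf_{x\downarrow\ell}\tau(x)=0\quad\text{if }F(\ell)=0. \tag{8}$$

**Lemma A.2** *If $F\in\mathcal K$, then $\tau_\phi$ is nondecreasing on $[\ell,\infty)$.*

**Proof** Let $K(x,y)=F(x\wedge y)\bar F(x\vee y)$ be Hoeffding's covariance kernel. Then $w(x)=\int K(x,y)\,dy$ and $w_\phi(x)=\int\phi'(y)K(x,y)\,dy$. For $\ell<x<x'$, the ratio $K(x',y)/K(x,y)$ equals

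$$\frac{\bar F(x')}{\bar F(x)},\qquad \frac{F(y)\bar F(x')}{F(x)\bar F(y)},\qquad \frac{F(x')}{F(x)}$$

for $y$ in $(\ell,x]$, $[x,x']$ and $[x',\infty)$, respectively. It is therefore nondecreasing in $y$, and the probability densities $K(x,\cdot)/w(x)$ increase stochastically with $x$. Since $\phi'$ is nonnegative and nondecreasing, so is $w_\phi/w$. The same then holds for $\tau_\phi=\tau\,w_\phi/w$. □

For $n\ge2$, let $G=(G_1,\dots,G_{n-1})$ be the vector of spacings $G_k=X_{(k+1)}-X_{(k)}$. Call a function $\Gamma$ on $\mathbb R^{n-1}$ *regular* if it is bounded, nondecreasing in each coordinate and continuously differentiable with bounded gradient, and if for some $R$ we have $\partial_k\Gamma(s)=0$ whenever $s_k>R$.

**Lemma A.3** *If $F\in\mathcal K$ and $\Gamma$ is regular, then*

$$\mathrm{Cov}\Big(\sum_{i\le n}Y_i,\Gamma(G)\Big)=\mathsf E\sum_{k=1}^{n-1}\partial_k\Gamma(G)\big[\tau_\phi(X_{(k+1)})-\tau_\phi(X_{(k)})\big]. \tag{9}$$

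**Proof** Fix all claims except $X_i$ and regard $\Gamma(G)$ as a function $u$ of $X_i$. It is Lipschitz. Where $X_i$ is untied and has rank $j$, its derivative is $\partial_{j-1}\Gamma(G)-\partial_j\Gamma(G)$, with the convention $\partial_0\Gamma=\partial_n\Gamma=0$. This derivative vanishes unless $X_i$ lies within $R$ of another claim, so $\int|u'|$ is bounded by a constant.

We may therefore apply Eq. (7) conditionally and then take expectations. Claims above $\ell$ are almost surely untied, and $\tau_\phi(\ell)=0$. Summing over $i$ shows that the covariance equals

$$\mathsf E\sum_{j=1}^n\tau_\phi(X_{(j)})\big[\partial_{j-1}\Gamma(G)-\partial_j\Gamma(G)\big].$$

Rearranging the sum gives Eq. (9). □

**Lemma A.4** *Let $F\in\mathcal K$, let $D$ be a bounded dispersion statistic of $n\ge2$ claims, and let $\bar D$ be its average over all permutations of the arguments. There are uniformly bounded regular functions $\Gamma_j$ such that, for each $\lambda>0$,*

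$$\Gamma_j(\lambda G)\to\bar D(\lambda X_1,\dots,\lambda X_n)\quad\text{almost surely.}$$

**Proof** Suppose that $x$ and $z$ are sorted and that each spacing of $z$ is at most the corresponding spacing of $x$. Linear interpolation, extended by constants, gives a coverage function with $g(x_i)=z_i$. Thus $\bar D(z)\le\bar D(x)$. It follows that $\bar D$ is a coordinatewise nondecreasing function $\Gamma$ of the spacings.

Take a smooth probability density $\kappa$ supported in $[0,1]^{n-1}$ and set

$$\Gamma_j(s)=\int\Gamma\big((s-v/j)^+\wedge j\big)\,\kappa(v)\,dv,$$

with the operations taken coordinatewise. Each $\Gamma_j$ is regular.

Partition $\mathbb R_+^{n-1}$ into faces according to which coordinates vanish. Then $\Gamma_j(s)\to\Gamma(s)$ whenever the restriction of $\Gamma$ to the face containing $s$ is continuous at $s$. By monotonicity, this holds Lebesgue-almost everywhere on each face. Since $F$ is absolutely continuous apart from a possible atom at $\ell$, the law of $\lambda G$ is absolutely continuous on each face of positive dimension. At $s=0$ we have $\Gamma_j(0)=\Gamma(0)$. □

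### Proof of Theorem 3.1

By exchangeability, $D$ and $\bar D$ have the same covariance with $\sum_{i\le n}Y_i$. The right-hand side of Eq. (9) is nonnegative by Lemma A.2. Lemma A.4 and dominated convergence then give

$$\mathrm{Cov}\Big(\sum_{i\le n}Y_i,\ D(X_1,\dots,X_n)\Big)\ge0$$

for every bounded dispersion statistic $D$. This also holds for $n=1$, where $D$ is constant. All terms in Eq. (6) are therefore nonnegative, which proves Eq. (3).

For strictness, put $Q=mS_m^2$ and $C(c)=\mathrm{Cov}(T_m,\mathbb I(Q>c))$. The variable $Q$ has no atoms in $(0,\infty)$, so $C$ is continuous there. With $\phi(x)=x$, the term $n=m$ of Eq. (6) for $N_b$ is a positive multiple of $C(bm^2)$. The term $n=m+1$ for $N_{\mathrm S}$ is a positive multiple of $C(1)$. It suffices to prove that $C(c)>0$ for every $c>0$.

Let $0<h<c$. Applying Eq. (7) in each coordinate to $\min\{(Q-c)^+,h\}$ gives

$$\int_c^{c+h}C(t)\,dt=\mathsf E[W;\ c<Q<c+h], \tag{10}$$

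where

$$W=2\sum_{i\le m}(X_i-\bar X_m)\tau(X_i)=\frac2m\sum_{i<j\le m}(X_i-X_j)\big(\tau(X_i)-\tau(X_j)\big).$$

Every term of the last sum is nonnegative.

Put $a=\sqrt{cm/(m-1)}$ and $J=[\ell+a/2,\ell+2a]$. For each $\varepsilon>0$, the event

$$\{X_i\le\ell+\varepsilon\ \text{ and }\ \tau(X_i)\le\varepsilon\ \text{ for all }i<m\}$$

has positive probability, by Eq. (8) or because of the atom at $\ell$. Fix $\varepsilon$ small and work on this event. As $X_m$ runs through $J$, the value of $Q$ passes from below $c$ to above $2c$, with derivative at most $4a$ in absolute value. Hence the values of $X_m$ in $J$ for which $c<Q<c+h$ have total length at least $h/(4a)$.

On $J$, the density $f=w/\tau$ is bounded away from zero, and

$$W\ge\frac2m\,(a/2-\varepsilon)\big(\tau(\ell+a/2)-\varepsilon\big)>0 .$$

The right-hand side of Eq. (10) is thus at least a positive constant times $h$. Letting $h\downarrow0$ gives $C(c)>0$. □

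### Proof of Theorem 3.2

For $x\in\mathbb R_+^n$, let $H_x$ be the empirical distribution function of its coordinates. For a Lipschitz function $\psi:[0,1]\to\mathbb R_+$ with $\psi(0)=\psi(1)=0$, define

$$L_\psi(x)=\sum_{k=1}^{n-1}\psi(k/n)\,(x_{(k+1)}-x_{(k)})=\int\psi(H_x(t))\,dt .$$

This is a dispersion statistic. We also write $L_\psi$ for its value at $\mathbf X=(X_1,\dots,X_n)$.

Let $\rho$ be the image of the measure $w(t)\,dt$ under $F$. It is a measure on $(0,1)$ with total mass $\mathsf V(X)\le\infty$, and $\int(1-u)\,\rho(du)\le\mu^2$.

*Step 1: a covariance formula.* For $B$ binomial with parameters $n-1$ and $u$, put

$$\dot\psi_n(u)=n\,\mathsf E\big[\psi((B+1)/n)-\psi(B/n)\big].$$

Conditioning on $X_2,\dots,X_n$ gives $n\,\mathrm{Cov}(X_1,\psi(H_{\mathbf X}(t)))=-w(t)\dot\psi_n(F(t))$. By Fubini's theorem,

$$\mathrm{Cov}(T_n,L_\psi)=-\int\dot\psi_n\,d\rho \tag{11}$$

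whenever $\mathsf E(T_nL_\psi)<\infty$. This integrability holds if $\mathsf E(X^2)<\infty$. It also holds if $\psi(1-1/n)=0$, since then

$$T_nL_\psi\le n\|\psi\|_\infty X_{(n)}X_{(n-1)}\le n\|\psi\|_\infty\sum_{i<j}X_iX_j .$$

Let $\psi$ be smooth and supported in $[\delta,1-\delta]$, where $\delta>0$. Then $\dot\psi_n\to\psi'$ pointwise. For $n\ge2/\delta$, Markov's inequality gives

$$|\dot\psi_n(u)|\le\|\psi'\|_\infty\,\mathbb P(n-1-B>n\delta-1)\le2\|\psi'\|_\infty(1-u)/\delta .$$

By dominated convergence,

$$\mathrm{Cov}(T_n,L_\psi)\to-\int\psi'\,d\rho. \tag{12}$$

*Step 2: if $F\notin\mathcal K$, then $\int\psi'\,d\rho>0$ for some smooth $\psi\ge0$ with compact support in $(0,1)$.* Suppose there is no such $\psi$. Then the distributional derivative of $\rho$ is nonnegative, so $\rho(du)=q(u)\,du$ for a finite nondecreasing function $q\ge0$.

Let $r\le\infty$ be the right endpoint of the support of $F$. Since $w>0$ on $(\ell,r)$ and $\rho$ has no atoms, $F$ is strictly increasing on $[\ell,r)$. Therefore

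$$\int_x^yw(t)\,dt=\int_{F(x)}^{F(y)}q(u)\,du,\qquad \ell\le x<y<r. \tag{13}$$

Taking $x=\ell$ and $y$ close to $\ell$ shows that $q>0$ on $(F(\ell),1)$. An atom at $x>\ell$ would make $(F(x-),F(x))$ a $\rho$-null subinterval of $(F(\ell),1)$, so there is no such atom. By Eq. (13), $F$ has the positive density $w/(q\circ F)$ on $(\ell,r)$.

If $r<\infty$, then $w\le r\bar F$, and for $\ell<x<r$,

$$q(F(x))\bar F(x)\le\int_x^rw(t)\,dt\le r(r-x)\bar F(x).$$

This forces $q(F(x))\to0$ as $x\uparrow r$, which is impossible for a positive nondecreasing function. Hence $r=\infty$ and $\tau=q\circ F$ is nondecreasing on $(\ell,\infty)$. This contradicts $F\notin\mathcal K$.

*Step 3: the rule.* By Steps 1 and 2, there is a $\psi$ with $\mathrm{Cov}(T_m,L_\psi)<0$ for all large $m$. Since $L_\psi=\int_0^\infty\mathbb I(L_\psi>c)\,dc$, some $c>0$ satisfies $\mathrm{Cov}(T_m,\mathbb I(L_\psi>c))<0$. By Eq. (6), the dispersion rule $N=m+\mathbb I(L_\psi>c)$ has $\mathsf E(\bar X_N)>\mu$. □

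### Proof of Theorem 3.3

If $F$ is symmetric, the claims are bounded. The reflection $x\mapsto2\mu-x$ preserves their law and leaves every distance rule unchanged, so $\mathsf E(\bar X_N)=\mu$. If $F\in\mathcal K$, Theorem 3.1 shows that every terminating distance rule has nonpositive bias and that $N_b$ has negative bias.

Both assertions therefore follow once we find a distance rule with positive bias for each asymmetric $F\notin\mathcal K$. The difficulty is that $L_\psi$ need not be a distance statistic, because folding a sample can widen some of its spacings.

By the preceding proof, there is a smooth $\psi_0\ge0$, supported in some $[\delta,1-\delta]$, with $|\psi_0'|\le1$ and $\int\psi_0'\,d\rho>0$. For $0<\varepsilon\le\delta/2$, put

$$\chi(u)=\min\{u,1-u,\varepsilon\},\qquad \psi=\psi_0+\chi .$$

We have $|\dot\chi_n|\le1$, and $\dot\chi_n\to0$ on $(\varepsilon,1-\varepsilon)$. The measure $\rho$ is now finite. By Eqs. (11) and (12), we can fix $\varepsilon$ so small that

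$$\limsup_{n\to\infty}\mathrm{Cov}(T_n,L_\psi)<0. \tag{14}$$

For $x,z\in\mathbb R_+^n$, let $I(x,z)$ be the number of *inversions*, that is, of pairs $(i,j)$ with $x_i<x_j$ and $z_i>z_j$.

*Step 1: if $z\preceq x$ and $I(x,z)\le\varepsilon^2n^2/4$, then $L_\psi(z)\le L_\psi(x)$.* Relabel so that $x_1\le\dots\le x_n$. For $A\subset\{1,\dots,n\}$, let $\partial A$ be the set of $k\in\{1,\dots,n-1\}$ such that exactly one of $k$ and $k+1$ lies in $A$. With $A_t=\{i:z_i\le t\}$,

$$L_\psi(x)\ge\sum_k\psi(k/n)|z_{k+1}-z_k|=\int\sum_{k\in\partial A_t}\psi(k/n)\,dt,\qquad L_\psi(z)=\int\psi(|A_t|/n)\,dt .$$

It is enough to show, for each $A=A_t$, that

$$\psi(|A|/n)\le\sum_{k\in\partial A}\psi(k/n). \tag{15}$$

We first use a subadditivity argument familiar from isoperimetry on the line (cf. Ref. [4]). Splitting an arbitrary set $A'\subset\{1,\dots,n\}$ into runs of consecutive integers shows that $|A'|\equiv\sum_{k\in\partial A'}\pm k\pmod n$ for suitable signs. The periodic extension $\min\{\mathrm{dist}(u,\mathbb Z),\varepsilon\}$ of $\chi$ is even and subadditive. Hence

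$$\chi(|A'|/n)\le\sum_{k\in\partial A'}\chi(k/n). \tag{16}$$

This proves Eq. (15) when $|A|/n\notin[\delta,1-\delta]$.

Otherwise, choose $k_*\in\{0,\dots,n\}$ to minimize the size of the symmetric difference $A\triangle\{1,\dots,k\}$, and call the minimum $d$. For $k=|A|$, this difference consists of $j$ indices at most $k$ and $j$ indices above $k$, for some $j$. They form $j^2$ pairs $i<i'$ with $z_i>t\ge z_{i'}$. Each pair is an inversion, because $x_i=x_{i'}$ would force $z_i=z_{i'}$. Thus $d\le2j\le\varepsilon n$.

Since $\big|k_*-|A|\big|\le d$, we have $k_*/n\in[\varepsilon,1-\varepsilon]$. Minimality now gives $k_*\in A$ and $k_*+1\notin A$. The set $A'=A\triangle\{1,\dots,k_*\}$ therefore has boundary $\partial A\setminus\{k_*\}$. As $\chi$ equals $\varepsilon$ at both $|A|/n$ and $k_*/n$,

$$\psi(|A|/n)\le\psi(k_*/n)+d/n=\psi(k_*/n)+\chi(|A'|/n).$$

Applying Eq. (16) to the last term proves Eq. (15).

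*Step 2: asymmetry limits the inversions.* Let $\mathcal B_n=\{x\in\mathbb R_+^n:\|H_x-F\|_\infty\le\eta\}$. We claim that, for some $\eta>0$ and all $n$, the conditions $x,z\in\mathcal B_n$ and $z\preceq x$ imply $I(x,z)\le\varepsilon^2n^2/4$.

If not, take counterexamples with $\eta_k\to0$, and let $\pi_k$ be the empirical law of the pairs $(x_i,z_i)$. Along a subsequence, $\pi_k$ converges weakly to a law $\pi$ with both marginals equal to $F$. Independent pairs $(\xi,\zeta)$ and $(\xi',\zeta')$ with law $\pi$ satisfy $|\zeta-\zeta'|\le|\xi-\xi'|$ almost surely, since this is a closed condition. The two sides have the same finite mean, so they are equal almost surely.

The support of $\pi$ is therefore the graph of an isometry between subsets of the line. It lies on a line $\zeta=\xi+c$ or $\zeta=c-\xi$. Asymmetry excludes the second case, and in the first case $c=0$.

Fix $h>0$. The closed set $\{\xi'-\xi\ge h,\ \zeta'\le\zeta\}$ is $\pi\otimes\pi$-null, so its $\pi_k\otimes\pi_k$-measure tends to zero. All other inversions satisfy $0<\xi'-\xi<h$. The sections of this set are intervals, so its $\pi_k\otimes\pi_k$-measure is at most $\mathbb P(0<X_2-X_1<h)+4\eta_k$. Letting $k\to\infty$ and then $h\downarrow0$ gives $I(x,z)/n^2\to0$, a contradiction.

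*Step 3: extension to a distance statistic.* With this $\eta$, define

$$D(x)=\sup\{L_\psi(z):\ z\in\mathcal B_n,\ z\preceq x\},\qquad\sup\emptyset=0 .$$

The set $\mathcal B_n$ is closed. For $c\ge0$, the set $\{D>c\}$ is thus a projection of a $\sigma$-compact set, so $D$ is Borel. By transitivity of $\preceq$, it is a distance statistic. By Steps 1 and 2, $D=L_\psi$ on $\mathcal B_n$.

Both $D(\mathbf X)$ and $L_\psi(\mathbf X)$ lie between $0$ and $\|\psi\|_\infty T_n$. Since $|T_n-n\mu|\,T_n\le n\sum_i(X_i+\mu)^2$,

$$|\mathrm{Cov}(T_n,D-L_\psi)|\le\|\psi\|_\infty\,n^2\,\mathsf E\big[(X_1+\mu)^2;\ \mathbf X\notin\mathcal B_n\big].$$

For $n\ge2/\eta$, the event $\mathbf X\notin\mathcal B_n$ implies that the empirical distribution function of $X_2,\dots,X_n$ is more than $\eta/2$ from $F$. The latter event is independent of $X_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality [10], its probability is at most $2e^{-(n-1)\eta^2/2}$. The displayed bound therefore tends to zero.

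By Eq. (14), $\mathrm{Cov}(T_m,D)<0$ for large $m$. As in the preceding proof, the distance rule $N=m+\mathbb I(D>c)$ has positive bias for some $c>0$. □

### Proof of Theorem 3.4

We have $N_b(x)=N_1(x/\sqrt b)$. Fix $n\ge2$ and take the functions $\Gamma_j$ of Lemma A.4 for $D=\mathbb I(N_1>n)$. The function $s\mapsto\Gamma_j(s/\sqrt b)$ is regular. If $\tau(x)-\beta x$ is nondecreasing, Eq. (9) gives

$$\mathrm{Cov}\big(T_n,\Gamma_j(G/\sqrt b)\big)\ge\beta\,\mathsf E\sum_k\frac{G_k}{\sqrt b}\,\partial_k\Gamma_j(G/\sqrt b)=-2\beta b\,\frac{d}{db}\mathsf E\,\Gamma_j(G/\sqrt b).$$

Differentiation under the expectation is allowed because $s_k\partial_k\Gamma_j(s)$ is bounded on $\mathbb R_+^{n-1}$. Divide by $b$, integrate, and let $j\to\infty$. This yields

$$\int_{b_1}^{b_2}\mathrm{Cov}\big(T_n,\mathbb I(N_b>n)\big)\frac{db}b\ge2\beta\big[\mathbb P(N_{b_1}>n)-\mathbb P(N_{b_2}>n)\big].$$

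For $n=1$ both sides vanish. Now divide by $n(n+1)$ and sum over $n$. All terms are nonnegative, and $\sum_{n\ge1}\mathbb I(N>n)/[n(n+1)]=1-1/N$. Hence Eq. (6) gives Eq. (4). The reverse inequality is proved in the same way.

For gamma claims $\tau(x)=\beta x$, so Eq. (4) is an equality. For fixed $b$, almost surely $S_k^2\ne bk$ for all $k\ge m$, and then $N_{b'}=N_b$ for $b'$ near $b$. Also $\sup_n\bar X_n$ is integrable, by Doob's inequality for reversed martingales. Thus $\Delta$ is continuous, and differentiation gives the first identity in Eq. (5).

Finally, $N_b\to m$ as $b\to\infty$, while $N_b^2\ge mS_m^2/b\to\infty$ almost surely as $b\to0$. This gives the second identity. □

### Proof of Theorem 3.5

(i) We have $\tau(x)=\big[\mathsf E(X\mid X>x)-\mu\big]\cdot\bar F(x)/f(x)$. Both factors are nonnegative and nondecreasing.

(ii) The identity $(\tau f)'=(\mu-x)f$ gives $\tau'=U'\tau+\mu-x$. Hence $p=f\tau'$ satisfies

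$$p'=f\,(U''\tau-1).$$

Suppose that $\tau'(x_0)<0$. Let $(x_1,x_2)$ be the largest subinterval of $(\ell,\infty)$ containing $x_0$ on which $\tau'<0$. On this interval, $v=\tau\max\{U'',0\}$ is nonincreasing.

If $v(x_0)\le1$, then $p'\le0$ on $[x_0,x_2)$, so $p\le p(x_0)<0$ there. This forces $x_2=\infty$ and

$$\tau(x)\le\tau(x_0)+p(x_0)\int_{x_0}^x\frac{dt}{f(t)},\qquad x>x_0 .$$

By the Cauchy–Schwarz inequality, the integral is at least $(x-x_0)^2$. Thus $\tau$ becomes negative, which is impossible.

If $v(x_0)>1$, then $p'>0$ on $(x_1,x_0]$, so $p\le p(x_0)<0$ there. This forces $x_1=\ell$ and $\tau\ge\tau(x_0)>0$ on $(\ell,x_0]$, contrary to Eq. (8).

(iii) For $d\le\ell$, the map is a translation. For $d>\ell$, the Stein kernel of $(X-d)^+$ at $y>0$ is $\tau_\phi(y+d)$ with $\phi(x)=(x-d)^+$, and Lemma A.2 applies.

(iv) If $F\in\mathcal K$, then $-(\log w)'(x)=(x-\mu)/\tau(x)\le(x-\mu)/\tau(\mu)$ for almost every $x>\mu$. Hence

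$$w(x)\ge w(\mu)\exp\{-(x-\mu)^2/(2\tau(\mu))\},\qquad x\ge\mu .$$

The moment assumption gives $w(x)\le\mathsf E[X;X>x]=O(e^{-cx^2})$ for every $c>0$, a contradiction. □

## References

1. Aras G, Woodroofe M (1993) Asymptotic expansions for the moments of a randomly stopped average. Ann Stat 21:503–519
2. Barlow RE, Proschan F (1975) Statistical theory of reliability and life testing: probability models. Holt, Rinehart and Winston, New York
3. Blanchet J, Glynn P, Yang W (2026) Extending subsampling to sequential stopping. arXiv:2609.00717
4. Bobkov SG, Houdré C (1997) Some connections between isoperimetric and Sobolev-type inequalities. Mem Am Math Soc 129(616)
5. Cacoullos T, Papathanasiou V (1989) Characterizations of distributions by variance bounds. Stat Probab Lett 7:351–356
6. Chow YS, Robbins H (1965) On the asymptotic theory of fixed-width sequential confidence intervals for the mean. Ann Math Stat 36:457–462
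7. Govindarajulu Z (1966) Characterization of normal and generalized truncated normal distributions using order statistics. Ann Math Stat 37:1011–1015
8. Hu J, Hong L (2022) A nonparametric sequential learning procedure for estimating the pure premium. Eur Actuar J 12:485–502
9. Martinsek AT (1983) Second order approximation to the risk of a sequential procedure. Ann Stat 11:827–836
10. Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann Probab 18:1269–1283
11. Saumard A (2019) Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. Bernoulli 25:3978–4006
12. Shin J, Ramdas A, Rinaldo A (2019) Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397
13. Shin J, Ramdas A, Rinaldo A (2020) On conditional versus marginal bias in multi-armed bandits. arXiv:2002.08422
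14. Starr N, Woodroofe M (1968) Remarks on a stopping time. Proc Natl Acad Sci 61:1215–1218
15. Stein C (1945) A two-sample test for a linear hypothesis whose power is independent of the variance. Ann Math Stat 16:243–258
16. Stein C (1986) Approximate computation of expectations. Institute of Mathematical Statistics, Hayward
17. Wu J, Kawai R (2025) Stopping rules for Monte Carlo methods: a review. arXiv:2510.22688
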